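# Exponential Stalling of Randomized Simplex Methods on Degenerate Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd's Gaussian model for linear programming allows a vertex of prescribed degeneracy. We take the numbers of zero basic variables and of nonbasic variables at this vertex both proportional to the number $n$ of variables, and costs that are of order one apart from at most a basis worth of zeros. Started from a random basis of the vertex, the simplex method with random pricing and random tie-breaking then stalls for $\exp(\Omega(n))$ pivots with high probability. If the vertex is the planted optimum, and the nonbasic variables outnumber the zero basic ones by a fixed fraction of $n$, the bound holds from every other starting vertex. With random tie-breaking, it then applies to every pricing rule that makes a fixed positive fraction of its choices at random, however the remaining choices are made. We also prove exponential bounds for problems perturbed by noise of constant relative size, and for a randomized criss-cross method on nondegenerate problems. Purely deterministic rules are not covered.

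## 1. Introduction.

Probabilistic analysis has generally favored the simplex method. The work of Borgwardt [7] and Smale [18] was followed by the quadratic bounds of Adler, Karp and Shamir [1], Adler and Megiddo [2] and Todd [20] for sign-invariant distributions. Spielman and Teng [19] extended polynomial bounds to random perturbations of arbitrary problems; see Bach and Huiberts [5] for recent improvements. These results concern parametric pivot rules, and problems that are nondegenerate with probability one.

Practical problems, however, are usually degenerate. This was one of the reasons for the model of Todd [21], in which a solution with any desired number of zero components is planted in a problem with a Gaussian matrix. That paper computes geometric properties of the feasible region and leaves the behavior of algorithms open. Ye [22] and Anstreicher, Ji, Potra and Ye [3] later studied interior-point methods on the model. Here we ask what its degeneracy does to the simplex method.

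At a degenerate vertex the method may *stall*, changing its basis many times without moving. Cycling can be prevented by the lexicographic rule [10] or by Bland's rule [6], and breaking ties at random gives termination with probability one [9]. Avis and Chvátal [4] and Cunningham [8] give examples of exponentially long stalls. Megiddo [16] shows that leaving a degenerate vertex is as hard as general linear programming, although a short escape exists whenever the vertex is not optimal (Kukharenko and Sanità [15]). For random pricing on nondegenerate problems, Friedmann, Hansen and Zwick [11] prove a lower bound $\exp(\Omega(n^{1/4}))$. All these lower bounds use specially constructed instances. We know of no earlier exponential lower bound for a simplex variant on a standard random ensemble.

We show that such bounds hold for almost every instance of Todd's model. Let there be $m$ equations in $n$ nonnegative variables, let $d=n-m$, and let the planted vertex have $r$ zero basic variables. We assume that $r$ and $d$ are proportional to $n$. In the first two results below, at most $m$ costs are zero and the others are of order one. Each result gives $\exp(\Omega(n))$ pivots with high probability.

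- With random pricing and random tie-breaking, the method stalls when started from a random basis of the vertex, whether or not the vertex is optimal.
- Suppose that the vertex is the planted optimum and that $d-r$ is also positive and proportional to $n$. With random tie-breaking, the bound holds from *every* other starting vertex. The pricing rule need only be random on a fixed fraction of the pivots. On the others it may be Dantzig's rule, steepest edge, or a rule that knows an optimal basis.
- Suppose that the costs are supported on the positive variables of the vertex, with the same condition on $d-r$. With random pricing and a random starting basis of the vertex, breaking a fixed fraction of the ties at random already causes the stall, however the others are broken.

The difficulty is that the method learns about the data as it runs. After polynomially many pivots we cannot treat any part of the matrix as fresh, so we fix the data and use only the randomness of the rule. If we knew which basis positions would be overwritten in the next $h$ pivots, the possible reduced-cost vectors at the end would lie in a subspace of dimension about $h$. Each random entering column cuts this subspace by a hyperplane. We show that whenever the dimension is halved, the projection of the vector of ones onto the subspace shrinks by a constant factor, except with exponentially small probability. Hence the reduced costs keep both signs in abundance, and this keeps the next choices random. The facts about Gaussian subspaces that we need are standard in kind, and go back to Kashin [14] and Gordon [13]; see also Rudelson and Vershynin [17].

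Section 2 defines the problems and the rules, and section 3 collects the properties of the data. Section 4 proves the main estimate, for an abstract process of random exchanges. Section 5 applies it to random starting bases and section 6 to complete runs. Section 7 treats the criss-cross method and describes the limits of the results.

We end this section with three examples of the rules allowed.

**Example 1.1: uniform choices.** The entering variable is uniform among those with negative reduced cost (the random-edge rule). The leaving variable is uniform among those tied in the ratio test.

**Example 1.2: renewed perturbation.** Before each ratio test, the basic variables are increased by new, independent, exponentially distributed infinitesimals. A tied row is then selected with probability proportional to its pivot element.

**Example 1.3: sampled choices.** A fixed number of candidates is drawn uniformly, and the best is taken according to any criterion, such as most negative reduced cost, steepest edge or largest pivot element. Alternatively, the choice is uniform among the best one percent of all candidates.

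## 2. Degenerate problems and diffuse rules.

Fix $\gamma\in(0,1)$, $\beta\ge1$ and $\epsilon\in(0,1]$, and let $n$ be sufficiently large. The letters $C$ and $\kappa$ denote positive constants that depend only on these three parameters, unless stated otherwise, and may change from line to line. *Overwhelming probability* means probability at least $1-\exp(-\kappa n)$. We write $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean or operator norm, and $w^+$, $w^-$ for the positive and negative parts of $w$.

**The model.** Let $A$ be an $m\times n$ matrix of independent standard normal entries. Let $\hat x\ge0$ be a fixed vector with support $S$ of size $k$, and let $c\ge0$ be fixed and nonzero. Consider

$$
(P)\qquad \min\ c^Tx,\qquad Ax=A\hat x,\qquad x\ge0 .
$$

This is model 1 of [21], with $\hat s=c$. We assume that

$$
r:=m-k\ge\gamma n,\qquad d:=n-m\ge\gamma n .
$$

We call $c$ *flat* if it has at most $m$ zero components and its other components lie in $[\gamma,1/\gamma]$. We call it *planted* if $c_S=0$. The problems of [21, section 4] with a nondegenerate dual solution, whose positive components lie in $[\gamma,1/\gamma]$, have flat planted costs.

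**Proposition 2.1.** *With probability one, any $m$ columns of $A$ are independent, $c$ is not in the row space of $A$, and every vertex other than $\hat x$ is nondegenerate. If $c$ is flat and planted, $\hat x$ is the unique optimal solution.*

*Proof.* The first two claims are clear. A set of fewer than $m$ columns that omits a member of $S$ almost surely does not span $A\hat x$, while a vertex whose support contains $S$ equals $\hat x$. If $c$ is planted, the optimal value is zero. Every optimal solution is then supported on the columns of zero cost, and these are independent if $c$ is flat. ∎

Let $D$ be the complement of $S$, so that $|D|=r+d$. The bases representing $\hat x$ are the sets $S\cup B$ with $B\subset D$ and $|B|=r$. We refer to $B$ itself as a basis of $\hat x$, and put $N=D\setminus B$. Define two subspaces of $\mathbb R^D$:

$$
\mathcal U=\{u_D: Au=0\},\qquad
\mathcal V=\{w_D: w\in\operatorname{row}(A)+\mathbb Rc,\ w_S=0\}.
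$$

The vector $s(B)$ of reduced costs lies in $\mathcal V$ and spans the vectors of $\mathcal V$ that vanish on $B$. No nonzero vector of $\mathcal U$ vanishes on $N$. For $j\in N$, let $u(B,j)$ be the vector of $\mathcal U$ that equals one at $j$ and vanishes on the rest of $N$.

The simplex method stops if $s(B)\ge0$. Otherwise it *prices*, choosing an index $j$ with $s_j(B)<0$. If $u(B,j)$ has negative components, these are exactly the rows tied in the ratio test. One of them leaves, and the pivot is degenerate. Thus both choices are made among the negative components of some vector $w$. For a tie in a nondegenerate pivot, we take $w$ to be the edge direction restricted to the tied rows.

**Definition.** A choice among the $\nu$ negative components of $w$ is *diffuse* if, given the data and all earlier choices, each candidate $i$ is selected with probability at most

$$
\beta\max\{1/\nu,\ |w_i|/\|w^-\|_1\}.
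$$

A rule is *diffuse* if all its choices are. It is *partly diffuse* if an independent coin with probability $\epsilon$ of heads is tossed before each pivot, and the choice is diffuse after heads. After tails it may be any legal choice, depending in any way on the data and the history.

The rules in examples 1.1–1.3 are diffuse for a suitable $\beta$.

Call a nonzero vector $w$ *$\delta$-mixed* if $\|w^-\|_1\ge\delta\sqrt n\,\|w\|$.

**Lemma 2.2.** *The probabilities $p_i$ of a diffuse choice among the negative components of a $\delta$-mixed vector satisfy $\sum p_i^2\le2\beta^2/(\delta^2n)$.*

*Proof.* For the candidates $i$, put $q_i=|w_i|/\|w^-\|_1$. Then $1/\nu\le\sum q_i^2\le1/(\delta^2n)$, and $\sum p_i^2\le\beta^2(1/\nu+\sum q_i^2)$. ∎

## 3. Properties of the random subspaces.

### 3.1 Small components.

Call a subspace $W$ *$(\ell,\eta,\zeta)$-spread* if every nonzero $w\in W$ has at most $\ell+\eta n$ components with $|w_i|\le\zeta\|w\|/\sqrt n$.

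It costs little to allow the data a nonzero mean. In the *perturbed model*, the entries of $A$ and $c$ are independent normal variables of variance one, with arbitrary means satisfying $\|\mathbb EA\|\le\sqrt n/\gamma$ and $\|\mathbb Ec\|\le\sqrt n/\gamma$. The right-hand side is still $A\hat x$, and the description of the bases and pivots at $\hat x$ remains valid.

**Lemma 3.1.** *For every $\eta\in(0,1)$ there is $\zeta\in(0,1]$, depending only on $\eta$ and $\gamma$, such that the following hold with overwhelming probability.*

*(i) In either model, $\ker A$ is $(d,\eta,\zeta)$-spread.*

*(ii) If $c$ is flat, or in the perturbed model, $\operatorname{row}(A)+\mathbb Rc$ is $(m,\eta,\zeta)$-spread.*

*Proof.* Constants in this proof may depend on $\eta$. Let $H$ be a $p\times q$ matrix of independent normal entries of variance one, where $q+\eta n/2\le p\le n$ and $\|\mathbb EH\|\le2\sqrt n/\gamma$. Put $\Lambda=5+2/\gamma$. We claim that for a sufficiently small constant $\theta>0$, with probability at least $1-2\exp(-2n)$,

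$$
\theta\sqrt n\,\|y\|\le\|Hy\|\le\Lambda\sqrt n\,\|y\|\quad\text{for all }y. \tag{1}
$$

The upper bound is the usual Gaussian norm estimate. It also holds for $A$, with or without $c^T$ appended as a row.

Suppose that the upper bound holds and the lower one fails. A $\theta$-net of the unit sphere, of size at most $(3/\theta)^q$, then contains a point $y$ with $\|Hy\|\le(1+\Lambda)\theta\sqrt n$. For fixed $y$, bounding the Gaussian density by its maximum shows that this has probability at most $(C\theta)^p$. The total is at most $C^n\theta^{\eta n/2}$, which proves the claim. We may therefore use (1) simultaneously for the $O(2^n)$ matrices below.

For (i), suppose that $u\in\ker A$ is a unit vector whose set $R$ of small components has more than $d+\eta n$ members. The complement $R'$ has fewer than $m-\eta n$ members, and $\|u_R\|\le\zeta$. If $\zeta\le1/2$, then

$$
\tfrac12\theta\sqrt n\le\|A_{R'}u_{R'}\|=\|A_Ru_R\|\le\Lambda\zeta\sqrt n .
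$$

This is impossible for small $\zeta$.

For (ii), it suffices to show that $\|w\|\le C\|w_R\|$ whenever $w=\tau c+A^Ty$ and $|R|>m+\eta n$. In the perturbed model, this is (1) for the rows $R$ of $(A^T,c)$.

Now let $c$ be flat, and let $H$ consist of the rows $R$ of $A^T$. By orthogonal invariance, $\operatorname{dist}(c_R,\operatorname{range}H)/\|c_R\|$ has the same distribution as $\operatorname{dist}(g,\operatorname{range}H)/\|g\|$, where $g$ is an independent standard normal vector. By (1) for $(H,g)$, this ratio is at least $\theta/\Lambda$ except with probability $2\exp(-2n)$. Flatness gives $\|c_R\|\ge\gamma\sqrt{\eta n}$, so $|\tau|\sqrt n\le C\|w_R\|$. Next, (1) for $H$ gives

$$
\theta\sqrt n\,\|y\|\le\|w_R\|+|\tau|\sqrt n/\gamma .
$$

These two estimates bound $\|w\|$ as required. ∎

**Corollary 3.2.** *Under the respective hypotheses of lemma 3.1, with overwhelming probability $\mathcal U$ is $(d,\eta,\zeta)$-spread and $\mathcal V$ is $(r,\eta,\zeta)$-spread. Moreover, there is $\delta_1=\delta_1(\gamma)>0$ such that every $w$ in these spaces satisfies*

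$$
\|w\|_1\ge3\delta_1\sqrt n\,\|w\|. \tag{2}
$$

*Consequently, if $\delta\le\delta_1$ and $w\neq0$ is not $\delta$-mixed, then $e^Tw>\delta\sqrt n\,\|w\|$.*

*Proof.* Restricting a vector of $\ker A$ to $D$ does not increase its norm, and so creates no new small components. A vector defining an element of $\mathcal V$ already has $k$ zeros in $S$, which leaves at most $r+\eta n$ small components in $D$.

Taking $\eta=\gamma/2$, we see that at least $\gamma n/2$ components are not small. This gives (2). Finally, $e^Tw=\|w\|_1-2\|w^-\|_1$. ∎

### 3.2 Signs.

We use Gordon's escape theorem [13] in the following form. Let $\mathcal K$ be a closed subset of the unit sphere, and put $\omega=\mathbb E\max_{w\in\mathcal K}g^Tw$, where $g$ is standard normal. If $\omega<\sqrt{q-1}$, a uniformly distributed subspace of codimension $q$ meets $\mathcal K$ with probability at most $\exp(-(\sqrt{q-1}-\omega)^2/2)$.

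**Lemma 3.3.** *Put $\delta_0=(\gamma/40)^2$. Let $Z\subset D$ be fixed, and let $W$ be a uniformly distributed subspace of $\mathbb R^D$ of codimension $q\ge|Z|/2+\gamma n/4$. With overwhelming probability, every $w\in W$ satisfies*

$$
\|w_Z^-\|_1+\|w_{D\setminus Z}\|_1\ge\delta_0\sqrt n\,\|w\| .
$$

*Proof.* Let $\mathcal K$ be the set of unit vectors for which the left side is at most $\delta_0\sqrt n$. Write such a vector as $w_Z^++v$, where $\|v\|\le1$ and $\|v\|_1\le\delta_0\sqrt n$. For any $t>0$,

$$
g^Tw\le\|g_Z^+\|+t\delta_0\sqrt n+\|(|g|-te)^+\| .
$$

Use $(|g_i|-t)^+\le g_i^2/(4t)$ and take $t=\delta_0^{-1/2}$. This gives $\omega\le\sqrt{|Z|/2}+\gamma\sqrt n/20$. For large $n$ we have $\sqrt{q-1}-\sqrt{|Z|/2}\ge\gamma\sqrt n/10$, so Gordon's theorem applies. ∎

**Corollary 3.4.** *In the unperturbed model, the following hold with overwhelming probability.*

*(i) If $c$ is flat and planted, every $u\in\mathcal U$ satisfies*

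$$
c_D^Tu\ge\gamma\delta_0\sqrt n\,\|u\|-(2/\gamma)\|u^-\|_1. \tag{3}
$$

*In particular, $u(B,j)$ is $(\gamma^2\delta_0/2)$-mixed whenever $s_j(B)<0$.*

*(ii) If $d\ge r+\gamma n$, every nonzero vector of $\mathcal U^\perp$ is $\delta_0$-mixed.*

*(iii) If $d\ge r+\gamma n$ and $c_D=0$, every nonzero vector of $\mathcal V$ is $\delta_0$-mixed.*

*Proof.* Condition on $A_S$ and project the other columns onto the orthogonal complement of its range. The result is a standard Gaussian matrix with $r$ rows and kernel $\mathcal U$. Thus $\mathcal U$ and $\mathcal U^\perp$ are uniformly distributed, with codimensions $r$ and $d$.

For (i), let $Z=\{i\in D:c_i=0\}$, so that $|Z|\le r$. Combine lemma 3.3 with

$$
c_D^Tu\ge\gamma\|u_{D\setminus Z}\|_1-(2/\gamma)\|u^-_{D\setminus Z}\|_1 .
$$

The last assertion of (i) follows because $s_j(B)=c_D^Tu(B,j)$.

For (ii), apply lemma 3.3 with $Z=D$. In (iii), $\mathcal V$ is the image under $A_D^T$ of the $(r+1)$-dimensional space $\{y:A_S^Ty\in\mathbb Rc_S\}$. It is therefore uniformly distributed with codimension $d-1$, and we again take $Z=D$. ∎

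## 4. Random exchanges.

In this section $W$ is a fixed subspace of $\mathbb R^D$, where $|D|\le n$. A *list* is an ordered $\ell$-tuple of distinct indices such that the vectors of $W$ vanishing on all of them form a space of dimension at most one. The bases $B$ are lists for $\mathcal V$, and their complements $N$ are lists for $\mathcal U$.

An *exchange process* is a random sequence of lists $X_0,X_1,\dots$, which may stop. Step $t$ overwrites a *position* $i_t$ with an *index* $j_t$ not in $X_{t-1}$. The position and the index are chosen one after the other, in either order, and the order may itself be drawn at random beforehand. Each step is independently *marked* with probability $\epsilon$. We regard all marks as known from the outset.

Fix $\lambda\ge1$, and call a distribution *scattered* if $\sum p_i^2\le\lambda/n$. Step $t$ is *regular* if the history before it guarantees that:

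- the step is taken;
- its position has a scattered distribution, conditional on everything preceding that choice;
- if the step is marked, the same is true of its index.

**Theorem 4.1.** *There is $\eta=\eta(\lambda,\epsilon)\in(0,1)$ with the following property. For all $\delta,\zeta\in(0,1]$ there are $C,\kappa>0$, depending only on $\lambda,\epsilon,\delta,\zeta$, such that if $W$ is $(\ell,\eta,\zeta)$-spread, $1\le K\le\eta n/2$ and $T\ge K$, then the probability of the following event is at most $Cn\exp(-\kappa K)$:*

*Steps $T-K+1,\dots,T$ are regular, and some $w\in W$ that vanishes on all but at most one entry of $X_T$ satisfies $|e^Tw|>\delta\sqrt n\,\|w\|$.*

*Proof.* Choose $\eta$ so that

$$
3\lambda\eta\le1,\qquad 2(3\lambda)^2(3\lambda\eta)^{\epsilon/16}\le1/3. \tag{4}
$$

Fix the position $i_*$ on which $w$ need not vanish. Summing over $i_*$ will cost a factor $n$. All events below are understood to include the regularity of steps $T-K+1,\dots,T$.

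For $T-K\le t\le T$, let $W_t$ consist of the vectors in $W$ that vanish on the entries of $X_t$ in all positions outside

$$
\{i_*,i_{t+1},\dots,i_T\}.
$$

This subspace depends on future positions, but not on future indices. Call step $t$ *lasting* if $i_t$ is outside the displayed set. If step $t$ is lasting, then $W_t=\{w\in W_{t-1}:w_{j_t}=0\}$. Otherwise $W_t=W_{t-1}$.

Let $a_t$ be the squared norm of the orthogonal projection of $e$ onto $W_t$. Then $a_t$ is nonincreasing and at most $n$. It suffices to show that $a_T\le\delta^2n$ with the stated probability.

We consider one *window* $T-2h<t\le T-h$ at a time, where $h\ge1$ and $2h\le K$.

*The effect of one step.* Let $t$ be in the window. Let $\Pi$ be the orthogonal projection onto $W_{t-1}$, and put $x=\Pi e$. At most $2h+1$ positions are exempt in the definition of $W_{t-1}$. Hence $\operatorname{tr}\Pi\le2h+2\le4h$, and $x$ vanishes on at least $\ell-2h-1$ entries of $X_{t-1}$.

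If $x\ne0$, let $E_t$ be the set of indices $j$ outside $X_{t-1}$ for which

$$
|x_j|\le\zeta\|x\|/\sqrt n\qquad\text{or}\qquad\Pi_{jj}>4h/(\eta n).
$$

If $x=0$, let $E_t$ be empty. Because $W$ is spread, at most $\eta n+2h+1\le2\eta n$ indices satisfy the first condition. At most $\eta n$ satisfy the second. Thus $|E_t|\le3\eta n$.

Suppose that step $t$ is lasting and that $j=j_t\notin E_t$. If $x\neq0$, passing to $W_t$ removes the direction given by column $j$ of $\Pi$. Therefore

$$
a_t=a_{t-1}-\frac{x_j^2}{\Pi_{jj}}\le\Bigl(1-\frac{\zeta^2\eta}{4h}\Bigr)a_{t-1}. \tag{5}
$$

If $x=0$, then $a_t=a_{t-1}=0$ and the resulting inequality is trivial.

*Guessing the positions.* Let $p_t$ be the conditional probability with which the actual position $i_t$ was chosen. Write $\mathbb E_t$ for expectation given the history before step $t$. At a regular step, for every position $i$,

$$
\mathbb E_t[p_t]\le\lambda/n,\qquad \mathbb E_t\bigl[p_t^{-1}\mathbf 1\{i_t=i\}\bigr]\le1. \tag{6}
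$$

If the step is also marked, then for every set $E$ determined by that history,

$$
\mathbb E_t\bigl[p_t^{-1}\mathbf 1\{i_t=i,\ j_t\in E\}\bigr]\le\sqrt{\lambda|E|/n}. \tag{7}
$$

Indeed, if the index is chosen first, the left side of (7) is at most the probability that $j_t\in E$. If the position is chosen first, it is at most the same probability conditional on $i_t=i$. In both cases the Cauchy–Schwarz inequality gives (7).

In what follows, products run over the last $2h$ steps. By (6) and Markov's inequality, the event

$$
\prod(np_t)\le(3\lambda)^{2h} \tag{8}
$$

fails with probability at most $3^{-2h}$.

Now fix a sequence $\pi$ of $2h$ positions. If we use $\pi$ in place of the actual positions in the definition of $E_t$, that set is determined by the history before step $t$. Fix also a set $Q$ of steps in the window. Consider the event that (8) holds, that the positions follow $\pi$, and that every $t\in Q$ is marked and has $j_t\in E_t$. On this event,

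$$
1\le(3\lambda/n)^{2h}\prod p_t^{-1}.
$$

Taking successive conditional expectations with (6) and (7), we find that its probability is at most

$$
(3\lambda/n)^{2h}(3\lambda\eta)^{|Q|/2}. \tag{9}
$$

Put $q=\lceil\epsilon h/8\rceil$. Sum (9) over the at most $n^{2h}$ sequences $\pi$ and the at most $2^h$ sets $Q$ of size $q$. By (4), the probability that (8) holds and that at least $q$ marked steps in the window have $j_t\in E_t$ is at most $3^{-h}$.

Next we count the sequences $\pi$ in which at least $q$ steps of the window are not lasting. Choose the positions in reverse order. A step that is not lasting has at most $2h\le\eta n$ possibilities, so there are at most $2^h\eta^qn^{2h}$ such sequences. Apply (9) with $Q$ empty, and use $\eta\le(3\lambda\eta)^{1/2}$. The probability that (8) holds and that one of these sequences occurs is again at most $3^{-h}$.

*Combining the windows.* By Chernoff's bound, the window has at least $\epsilon h/2$ marked steps, except with probability $\exp(-\epsilon h/8)$. Hence, except with probability $4\exp(-\epsilon h/8)$, at least $\epsilon h/4$ of its steps are lasting and have $j_t\notin E_t$. Then (5) gives

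$$
a_{T-h}\le\exp(-\zeta^2\eta\epsilon/16)\,a_{T-2h}. \tag{10}
$$

Choose an integer $J\ge1$ with $\exp(-J\zeta^2\eta\epsilon/16)\le\delta^2$, and put $h_0=\lfloor K/2^J\rfloor$. If $h_0=0$, the theorem is trivial for large $C$. Otherwise apply (10) with $h=h_0,2h_0,\dots,2^{J-1}h_0$. We obtain $a_T\le\delta^2n$ except with probability $4J\exp(-\epsilon h_0/8)$. Summing over $i_*$ completes the proof. ∎

## 5. Stalling from a random basis.

We now fix the constants in the following order. Let

$$
\delta=\min\{\delta_1,\gamma^2\delta_0/2\},\qquad \lambda=\max\{2\beta^2/\delta^2,\,1/\gamma\}.
$$

Take $\eta$ from theorem 4.1, and then $\zeta$ from lemma 3.1. From here on, *mixed* means $\delta$-mixed. By lemma 2.2, a diffuse choice among the negative components of a mixed vector is scattered.

**Theorem 5.1.** *Suppose that $r,d\ge\gamma n$ and that one of the following holds.*

*(a) The cost vector is flat, and both pricing and tie-breaking are diffuse.*

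*(b) The cost vector is flat and planted, tie-breaking is diffuse, and pricing is partly diffuse.*

*(c) We have $c_D=0$ and $d\ge r+\gamma n$, pricing is diffuse, and tie-breaking is partly diffuse.*

*(d) The data come from the perturbed model, and both pricing and tie-breaking are diffuse.*

*Then with overwhelming probability the instance has the following property. For all such rules, the simplex method started from a uniformly random basis of $\hat x$ makes, with overwhelming probability, at least $\exp(\kappa n)$ consecutive degenerate pivots without reaching an optimal basis.*

*Proof.* Fix an instance satisfying those conclusions of section 3 that apply. Call $B$ *good* if $s(B)$ is mixed and $u(B,j)$ is mixed for every $j$ with $s_j(B)<0$. At a good basis the method does not stop, and its next pivot is degenerate.

Put $K=\lfloor\eta n/2\rfloor$. We give the method an artificial past. Start at time $-K$ with a uniformly random basis, and make $K$ exchanges, each with a uniformly random leaving index and a uniformly random entering index. The basis $B_0$ at time zero is again uniform, and we start the method there.

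The bases $B_t$ form an exchange process for $\mathcal V$, in which the leaving variable determines the position and the entering variable is the index. Their complements $N_t$ form an exchange process for $\mathcal U$, with these roles reversed. The marks are the heads of the partly diffuse rule, if there is one, and are otherwise drawn independently. The artificial steps are regular for both processes, because $r,d\ge\gamma n$ and $\lambda\ge1/\gamma$.

Let $T\ge0$ be the first time at which the basis is not good.

In cases (a) and (d), all steps up to $T$ are regular for both processes. At time $T$, either $s(B_T)$ or some $u(B_T,j)$ is not mixed. By corollary 3.2, that vector satisfies $e^Tw>\delta\sqrt n\,\|w\|$. It vanishes on $B_T$ in the first case, and on all but one member of $N_T$ in the second.

In case (b), all steps up to $T$ are regular for the process $B_t$. By corollary 3.4(i), the vector that is not mixed must be $s(B_T)$.

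In case (c), all steps up to $T$ are regular for the process $N_t$. By corollary 3.4(iii), the vector that is not mixed must be some $u(B_T,j)$.

In each case, theorem 4.1 gives

$$
\mathbb P(T=t)\le2Cn\exp(-\kappa K)\qquad\text{for every }t\ge0 .
$$

Summing over $t\le\exp(\kappa K/2)$ proves the theorem. ∎

In case (c) no basis of $\hat x$ is optimal, so the method spends exponential time at a vertex that could be improved. Case (d) shows that the symmetry of the distribution is not responsible for the stall. It applies to every matrix of norm $O(\sqrt n)$ once standard normal noise is added and the degenerate vertex is preserved.

## 6. Complete runs from an arbitrary vertex.

A method that starts elsewhere reaches $\hat x$ along an edge that depends on the data, so its first basis there need not be typical. We show that the edge itself keeps the method away from the optimal bases for a while. This lasts long enough for theorem 4.1 to take over.

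**Theorem 6.1.** *Let $c$ be flat and planted, and suppose that $r\ge\gamma n$ and $d\ge r+\gamma n$. With overwhelming probability the instance has the following property. For every starting vertex other than $\hat x$, every diffuse tie-breaking rule and every partly diffuse pricing rule, the simplex method makes at least $\exp(\kappa n)$ pivots with probability at least $1-Cn^{-1/2}\log n$. Before $\hat x$ is reached, the pricing rule may be arbitrary.*

*Proof.* Fix an instance satisfying proposition 2.1, corollary 3.2 and corollary 3.4(i) and (ii). The method must reach $\hat x$. Condition on its history up to the last ratio test before it does so, and let $\bar x$ be the vertex it is leaving.

Since $\bar x$ is nondegenerate and the entering variable belongs to $S$, the vector $v=\bar x_D$ is nonnegative with exactly $r+1$ positive components. These are the tied rows. Moreover $v=(\bar x-\hat x)_D$ belongs to $\mathcal U$. By (2), the vector $-v$ is mixed, and by (3),

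$$
c_D^Tv\ge\gamma\delta_0\sqrt n\,\|v\|. \tag{11}
$$

Let $B_0$ be the basis after this tie is broken, and let $B_1,B_2,\dots$ be its successors. By corollary 3.4(i), all later pivots are degenerate, and each leaving variable is chosen among the negative components of a mixed vector. Every leaving choice, including the one on arrival, is therefore scattered. In particular, it selects any given index with probability at most $\sqrt{\lambda/n}$.

Put $K_1=\lceil C_1\log n\rceil$, where $C_1$ will be a sufficiently large constant. Let $I$ be the set of indices that leave on arrival or during the next $K_1$ pivots. Then

$$
\mathbb E\|v_I\|^2\le(K_1+1)\sqrt{\lambda/n}\,\|v\|^2 .
$$

Put $\rho=\gamma^2\delta_0^2/4$. By Markov's inequality, $\|v_I\|\le\rho\|v\|$ except with probability $Cn^{-1/2}\log n$. Suppose that this inequality holds.

Let $s=s(B_t)$ for some $t\le K_1$. Because $c$ is planted, $s-c_D\in\mathcal U^\perp$. Also, $s$ vanishes on the support of $v$ outside $I$. Therefore

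$$
c_D^Tv=s^Tv\le\|s\|\,\|v_I\|,
$$

and (11) gives $\|s\|\ge4\sqrt n/(\gamma\delta_0)$. Now apply corollary 3.4(ii) to $s-c_D$:

$$
\|s^-\|_1\ \ge\ \delta_0\sqrt n\,\|s-c_D\|-\|c\|_1
\ \ge\ \delta_0\sqrt n\,\|s\|-2n/\gamma
\ \ge\ \tfrac12\delta_0\sqrt n\,\|s\| .
$$

Thus $s$ is mixed, and so the method does not stop at any time $t\le K_1$.

Let $T$ be the first time at which $s(B_T)$ is not mixed. We have shown that

$$
\mathbb P(T\le K_1)\le Cn^{-1/2}\log n .
$$

All steps up to $T$ are regular for the process $B_t$. For $t>K_1$, corollary 3.2 and theorem 4.1 give

$$
\mathbb P(T=t)\le Cn\exp\bigl(-\kappa\min\{t,\lfloor\eta n/2\rfloor\}\bigr).
$$

If $C_1$ is large and $\kappa'>0$ is small, the sum of these bounds over $K_1<t\le\exp(\kappa'n)$ is at most $1/n$. The method cannot stop before time $T$, and the result follows. ∎

Other starting vertices do exist, except with probability $2^{-k}+\exp(-\kappa n)$. Indeed, corollary 3.4(ii) and the theorem of the alternative give a strictly positive vector in $\mathcal U$. Changing the signs of columns in $S$ leaves $\mathcal U$ fixed. Hence the extension of this vector to $\ker A$ has a negative component with probability $1-2^{-k}$. In that case some feasible direction at $\hat x$ is not a ray of the feasible region, and $\hat x$ has a neighbor.

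## 7. Nondegenerate problems.

Degeneracy entered our argument by removing the information normally supplied by the ratio test. Criss-cross methods [12] never use that information, and for them the same argument applies to Todd's basic nondegenerate problem.

In this section only, let $\hat x=c=e$, with $A$ standard Gaussian and $m,d\ge\gamma n$. A basis $B$ is now any set of $m$ columns, and $N$ is its complement. Let $x(B)$ be its basic solution, and define $s(B)$ and $u(B,j)$ on all $n$ coordinates.

The *random criss-cross method* chooses uniformly an index at which $x(B)$ or $s(B)$ is negative, and stops if there is none. If it chooses $j\in N$, the leaving index is uniform among the negative components of $u(B,j)$. If it chooses $i\in B$, the entering index is uniform among the negative entries of the corresponding row of $A_B^{-1}A$.

**Theorem 7.1.** *Started from a basis chosen independently of $A$, the random criss-cross method makes at least $\exp(\kappa n)$ pivots with overwhelming probability.*

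*Proof.* By symmetry among the columns, we may take the starting basis to be uniform. Redefine

$$
\mathcal U=\ker A+\mathbb Re,\qquad \mathcal V=\operatorname{row}(A)+\mathbb Re .
$$

The space $\ker A$ is distributed as the row space of a standard Gaussian $d\times n$ matrix [21, theorem 2.2]. Lemma 3.1(ii) therefore shows that $\mathcal U$ is $(d,\eta,\zeta)$-spread and $\mathcal V$ is $(m,\eta,\zeta)$-spread. Both satisfy (2), as in corollary 3.2.

Call a basis good if $x(B)$, $s(B)$, all the vectors $u(B,j)$ and all the rows of $A_B^{-1}A$ are mixed. Each of these either lies in $\mathcal U$ and vanishes on all but at most one member of $N$, or lies in $\mathcal V$ and vanishes on all but at most one member of $B$.

At a good basis the method pivots. Conditional on whether its first choice is basic or nonbasic, both choices are scattered. The step is thus regular for both exchange processes. Add an artificial past and apply theorem 4.1 at the first basis that is not good, exactly as in theorem 5.1(a). ∎

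We close with the limits of these results. The constant $\kappa$ given by the proof is very small, so the bounds are asymptotic statements. For the simplex method we need degeneracy proportional to $n$, and some randomness in both choices, although in cases (b) and (c) of theorem 5.1 a fixed fraction suffices for one of them. The theorems say nothing about a perturbation that is drawn once and then kept, or about the random-edge rule on nondegenerate problems. We also do not know whether Bland's rule, or Dantzig's rule with no random pricing at all, stalls for exponential time on these problems.
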